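# REPRESENTATION GEOMETRY, ZERO-COST COMPONENTS, AND A TRANSITION IN ATTENTION TRAINING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Training attention on a shared prediction draws the representations of different contexts together. A recent theorem computes their difference at order $1/k$ after $k$ steps. It assumes a low-loss initialization, positive curvature at the optimal mixture, and a positive prediction cost for every unused component. We remove all three assumptions for ordinary and diagonally preconditioned gradient descent, and determine the exact order of every attention weight. Zero-cost components lead to three contraction rates: $k^{-1/2}$, $(k\log k)^{-1/2}$, and $k^{-\alpha/(1+\alpha)}$, for $\alpha<1$, $\alpha=1$, and $\alpha>1$. Under ordinary gradient descent, $\alpha$ is the number of positive-cost components divided by the number of retained components. For $\alpha\le1$, a matrix-scaling equation gives the limiting difference. For $\alpha>1$, its direction can depend on the initialization even when the optimum is unique. A second theorem allows zero costs under general preconditioning and contains the earlier theorem as a special case.

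## 1 INTRODUCTION

Two contexts that call for the same prediction can contain different amounts of irrelevant material. Training moves attention away from this material, and their representations approach each other. The remaining difference consists of whatever training removes most slowly. Describing it requires the decay rate and the leading coefficient of each vanishing attention weight.

Anonymous (2027, Theorem 1) gives such a description for attention with fixed values and a fixed head. The theorem requires every unused component to raise the loss to first order. This fails whenever the model can match the target distribution exactly, since all first-order costs are then zero. The theorem also requires a curvature condition, which excludes redundant values on the optimal support, and an initialization near the optimum. What geometry does training produce without these conditions?

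We answer this question for diagonal preconditioners, which cover ordinary gradient descent and orthogonal keys. Theorem 1 holds from every initialization, with arbitrary costs and no curvature condition. It keeps the proportional-count condition, which concerns the components that occur in optimal mixtures. The theorem identifies the mixture that training selects, the exact order of every weight, and the leading representation difference. The rate $1/k$ need not survive: one zero-cost component can slow contraction to $k^{-1/2}$, and additional harmful components can accelerate it again.

We then consider arbitrary positive-definite preconditioners, with a unique optimal mixture and a low-loss initialization. Theorem 2 removes the positive-cost condition in this setting and replaces the earlier formula for the coefficients with a complementarity system. The earlier theorem is its special case with no unused zero-cost component.

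## 2 RELATED WORK

**Attention training and residual weights.** The closest result is Theorem 1 of Anonymous (2027). We use that paper's model, loss decomposition, and descent direction, as well as its change of coordinates for general preconditioners. Ataee Tarzanagh et al. (2023) relate attention training to maximum-margin selection and show that general keys admit locally optimal selections. Vasudeva et al. (2024) obtain global rates under conditions on the data. Mei et al. (2020) prove a global $O(1/k)$ rate for softmax policy gradient. Varre et al. (2026) show that jointly training scores and values polarizes attention, using a potential built from the reciprocals $e^{-s_a}$. Our subject is the exact size of the weights that remain near a degenerate optimum.

**Reparameterization and barrier paths.** Reparameterized gradient flow can be a mirror flow (Li et al., 2022). Here reciprocal weights lead to the logarithmic barrier and to affine-scaling trajectories, whose limits Adler & Monteiro (1991) study for linear programs. Square-root scales are familiar in interior-point methods without strict complementarity (Monteiro & Wright, 1994). The scaling equation for our coefficients is that of Marshall & Olkin (1968). In attention, the softmax normalizer controls the speed of the affine-scaling trajectory. It can grow fast enough that the trajectory runs for only a finite total time, and this causes the transition.

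**Degenerate directional limits.** Soudry et al. (2018) find iterated logarithms in gradient descent on degenerate separable data. Their loss is convex in the parameters, whereas ours need not be. For general preconditioners we use a monotone quotient in the spirit of Kurdyka et al. (2000) and of the normalized margin of Lyu & Li (2020).

## 3 TRAINING DYNAMICS WITH ZERO-COST COMPONENTS

Context $i$ contains $n_i(a)$ copies of a value $b_a$ and has representation $h_i=r+\sum_a\pi_i(a)b_a$. Shared scores $s$ determine the attention weights $\pi_i$. They are trained on cross-entropy with step size $\eta$, preconditioner $P$, and context weights $\rho_i$. We write $\tau=\eta k$. Appendices A and B give the full definitions.

Let $\mathcal X$ be the polytope of optimal mixtures, and let $\delta_a\ge0$ be the first-order cost of component $a$. There are three classes of components:

- $T$ contains those used by some optimal mixture.
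- $U$ contains those with positive cost.
- $D$ contains the rest, which have zero cost but occur in no optimal mixture.

Counts on $T$ are assumed proportional, $n_i(a)=c_in_0(a)$. Off $T$, put $\nu_i(a)=n_i(a)/c_i$ and $\bar n_a=\sum_i\rho_i\nu_i(a)$. For a vector $v$ indexed by components outside $T$, define

$$\mathcal D_{ij}(v)=\sum_a v_a\big(\nu_i(a)-\nu_j(a)\big)(r+b_a-h^\infty),\tag{1}$$

where $h^\infty$ is the limiting representation.

Suppose $P$ is diagonal. Put $\omega_a=1/P_{aa}$ and $\omega(X)=\sum_{a\in X}\omega_a$. All contexts converge to one optimal mixture $\pi^\infty$, with support $S\subseteq T$. The rates depend on two ratios:

$$\alpha=\frac{\omega(U)}{\omega(S)},\qquad \gamma=\frac{\omega(D)}{2\,\omega(S)}.\tag{2}$$

**Table 1: The three regimes.** Weights on $D$ have scale $\epsilon_k$. Weights on $U$ have scale $\chi/\tau$.

| Regime | $\epsilon_k$ | $\chi$ |
|---|---|---|
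| $\alpha<1$ | $\Big(\dfrac{1+\alpha+2\gamma}{1-\alpha}\,\tau\Big)^{-1/2}$ | $\dfrac{1+\gamma}{1+\alpha+2\gamma}$ |
| $\alpha=1$ | $\big((1+\gamma)\,\tau\log\tau\big)^{-1/2}$ | $\dfrac12$ |
| $\alpha>1$ | $\tau^{-\alpha/(1+\alpha)}$ | $\dfrac1{1+\alpha}$ |

There is a positive vector $V_D$ such that

$$(h_i^k-h_j^k)/\epsilon_k\longrightarrow\mathcal D_{ij}(V_D).\tag{3}$$

When $\alpha\le1$, it is the unique positive solution of

$$V_a(HV_D)_a=\omega_a/2,\qquad a\in D.\tag{4}$$

The matrix $H$, defined in (9), is the curvature of the loss along $D$ after the weights on $T$ have adjusted. For almost every initialization and all sufficiently small step sizes, the selected mixture is

$$\pi^\infty=\arg\min_{\pi\in\mathcal X}\sum_{a\in T}\frac{\omega_a\pi_a}{n_0(a)e^{s_a^0}}.\tag{5}$$

The regime can then be computed before training, and so can the limit (3) when $\alpha\le1$. Theorem 1 in Appendix D is the formal statement. Theorem 2 in Appendix E treats general $P$.

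## 4 WORKED EXAMPLES

**All three rates occur.** Take three classes, the identity head, zero bias and residual, target $(1,0,0)$, and $P=I$. The values are $b_1=0$, $b_2=(0,1,-1)$, and the $n$ vectors $(-l,0,0)$ for $l=1,\dots,n$. There are two equally weighted contexts. All counts equal one except $n_1(2)=2$.

The costs are $0$, $0$, and $2l/3$. The only optimal mixture puts all its weight on $b_1$. Hence $D=\{2\}$, $\alpha=n$, $\gamma=1/2$, and $H=5/3$. From every initialization,

$$h_1^k-h_2^k\sim b_2\times\begin{cases}\sqrt{3/(20\tau)},&n=0,\\ (5\tau\log\tau)^{-1/2},&n=1,\\ V_2\,\tau^{-n/(n+1)},&n\ge2,\end{cases}$$

with $V_2>0$. At a low-loss initialization and a small step size, this example meets every hypothesis of the earlier theorem except that one cost is zero.

**Above the threshold, the direction can depend on the initialization.** Take $n\ge2$. Add a fourth value coordinate that the head ignores. Add a component $2'$ with value $b_2+e_4$ and the same counts as component $2$. The optimum is still unique, and the limit in (3) is $(V_2+V_{2'})b_2+V_{2'}e_4$. If the two components start with equal scores, then $V_2=V_{2'}$ by symmetry.

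Suppose instead that their initial scores differ, and take $\eta$ with $\eta\sup_s\|\nabla L(s)\|\le1/2$. By (11), both reciprocals $u_a=e^{-s_a}$ are updated by the same map $u\mapsto ue^{\zeta_k/u}$. The mean value theorem shows that their difference is multiplied by $e^y(1-y)\ge1-y^2$, for some $|y|\le\eta\|\nabla L(s^k)\|$. The product of these factors is positive by (7). Both reciprocals have positive finite limits by Appendices D.4 and D.5, so these limits differ. Thus $V_2\ne V_{2'}$, and the limiting direction changes.

**The count condition cannot be restricted to one optimal support.** Take two distinct values with identical logits, and two contexts with counts $(1,2)$ and $(2,1)$. Each value alone is an optimal mixture, and counts on its support are trivially proportional. The loss is constant, so the two representations stay apart forever.

## 5 DISCUSSION

With diagonal preconditioning, training conserves a weighted sum of the scores. Lowering the scores of harmful components therefore raises those of retained components. Below the threshold, the zero-cost weights keep adjusting to one another until they satisfy (4). Above it, the normalizer grows so quickly that their scores converge. Their attention then decays through normalization alone.

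The results for non-diagonal $P$ are less complete. Theorem 2 keeps uniqueness and the low-loss initialization, and it identifies the limit uniquely only under the conditions in its part (b). Without uniqueness, we prove only the bound $h_i^k-h_j^k=O(k^{-1/2})$ from low-loss initializations (Lemma 2). The first example shows that this bound is sharp.

## REPRODUCIBILITY STATEMENT

Appendices A–E contain all assumptions and proofs. No claim rests on numerical experiments.

## AI USE STATEMENT

An AI system derived the results and wrote this paper. The proofs have not been machine-checked.

## A ATTENTION MODEL

**Representations and objective.** Fix values $B=[b_1,\dots,b_m]$, a residual $r$, a head $p(h)=\operatorname{softmax}(Ch+\beta)$, and a target distribution $t$. Let $f(h)=-\sum_ot_o\log p_o(h)$. There are finitely many nonempty contexts, with weights $\rho_i>0$ summing to one. Counts may be zero, but every component occurs in some context. Set

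$$\pi_i(a)=\frac{n_i(a)e^{s_a}}{\sum_bn_i(b)e^{s_b}},\qquad h_i=r+B\pi_i,\qquad L(s)=\sum_i\rho_if(h_i).$$

Let $h^*$ minimize $f$ on $r+\operatorname{conv}\{b_a\}$. Write $\mathcal E=L-f(h^*)$ and $g=\nabla L$.

**Training.** The first two derivatives of softmax are bounded, and each $h_i$ stays in a compact set. Hence $g$ is bounded and has a global Lipschitz constant $\beta_s$. Throughout,

$$s^{k+1}=s^k-\eta Pg^k,\qquad P=P^\top\succ0,\qquad0<\eta<\frac2{\beta_s\|P\|}.\tag{6}$$

The descent inequality $\mathcal E_{k+1}\le\mathcal E_k-\eta(1-\eta\beta_s\|P\|/2)(g^k)^\top Pg^k$ gives

$$\sum_{l\ge k}\|g^l\|^2=O(\mathcal E_k).\tag{7}$$

**Notation.** The letters $c,K$ denote positive constants that may change between lines. The symbol $\circ$ is the entrywise product, and $\Delta$ is the forward difference in $k$. A set used as a subscript selects coordinates or columns. We often omit the iteration index.

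## B LOSS DECOMPOSITION AND COMPONENT CLASSES

Let $p^*=p(h^*)$ and $\Sigma=\operatorname{diag}(p^*)-p^*p^{*\top}$. Define

$$\delta_a=(p^*-t)^\top C(r+b_a-h^*),\qquad A_a=\Sigma^{1/2}C(r+b_a-h^*).$$

Optimality of $h^*$ gives $\delta_a\ge0$. Define $\psi$ on $\mathbf 1^\perp$ by $\psi(\Sigma^{1/2}y)=\log\sum_op_o^*e^{y_o}-p^{*\top}y$. This function is smooth, with positive-definite Hessian. It satisfies $\psi(0)=0$, $\nabla\psi(0)=0$, and $\nabla^2\psi(0)=I$. For a probability vector $\pi$, direct substitution gives the decomposition of Anonymous (2027):

$$f(r+B\pi)-f(h^*)=\delta^\top\pi+\psi(A\pi)\asymp\delta^\top\pi+\|A\pi\|^2.\tag{8}$$

Thus $\mathcal X$ consists of the probability vectors with $\delta^\top\pi=0$ and $A\pi=0$. Let $T$ be the union of their supports. By convexity, some member of $\mathcal X$ has support exactly $T$. Put

$$U=\{a:\delta_a>0\},\qquad T_0=U^c,\qquad D=T_0\setminus T,\qquad R=D\cup U.$$

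**Standing assumption.** The set $R$ is nonempty, and $n_i(a)=c_in_0(a)$ for $a\in T$, with $c_i,n_0(a)>0$.

Let $\nu_i(a)=1$ on $T$ and $\nu_i(a)=n_i(a)/c_i$ on $R$. Stack the contexts into vectors $\mathbf A_a=(\sqrt{\rho_i}\,\nu_i(a)A_a)_i$. For $X\subseteq T$ and $Y=T_0\setminus X$, let $\Pi_X$ project onto the orthogonal complement of the range of $\mathbf A_X$. Define

$$H_X=\mathbf A_Y^\top\Pi_X\mathbf A_Y,\qquad H=H_T.\tag{9}$$

Choose a matrix $E_X$ with $\Pi_X\mathbf A_Y=\mathbf A_Y-\mathbf A_XE_X$. Then, for every $z\in\mathbb R^{T_0}$,

$$(\mathbf A_Y^\top-E_X^\top\mathbf A_X^\top)\,\mathbf A_{T_0}z=H_Xz_Y.\tag{10}$$

**Lemma 1** (Geometry of the optimal set)**.**

*(a) There is $c>0$ with $v^\top Hv\ge c\|v\|^2$ for all $v\ge0$.*

*(b) For a nonempty face $\mathcal F$ of $\mathcal X$, there is $K$ such that every $x\ge0$ sufficiently close to $\mathcal F$ satisfies $\pi\le Kx$ for some $\pi\in\mathcal F$.*

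*(c) For a positive vector $\mu$, the function $\Psi_\mu(z)=\frac12z^\top Hz-\sum_a\mu_a\log z_a$ has compact sublevel sets in the open orthant. Its unique minimizer is the only nonnegative solution of $z\circ Hz=\mu$.*

*Proof.* (a) Suppose $v\ge0$ and $v^\top Hv=0$. Then some $z$ satisfies $A_Tz+A_D(\nu_i\circ v)=0$ for all $i$. Adding a large multiple of an optimal mixture with support $T$ makes $z$ positive. After normalization, $(z,\nu_i\circ v)$ is an optimal mixture, so $\nu_i\circ v=0$. Every component occurs in some context, so $v=0$. Compactness gives the constant.

(b) Let $\mathcal F$ have $n$ vertices. The point of $\mathcal F$ nearest to $x$ is a convex combination of them, so it dominates $\pi/n$ for some vertex $\pi$. The positive coordinates of the vertices are bounded below. Hence $x\ge\pi/(2n)$ when $x$ is close enough.

(c) This is the scaling theorem of Marshall & Olkin (1968). Part (a) gives compactness. The function is strictly convex because $H\succeq0$. Every nonnegative solution is positive and is a critical point. □

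## C SHARED ATTENTION AND LOW-LOSS ESTIMATES

### C.1 Weights, differences, and gradients

Let $w_a=n_0(a)e^{s_a}$ on $T$ and $w_a=e^{s_a}$ on $R$. Put

$$W=\sum_{a\in T}w_a,\qquad x=w/W,\qquad Z_i=\nu_i^\top w.$$

Then $\pi_i=(W/Z_i)\,\nu_i\circ x$. Differentiating (8) gives $g=\sum_i\rho_ig^{(i)}$, where

$$g^{(i)}_a=\pi_i(a)\big[\delta_a+A_a^\top\nabla\psi(A\pi_i)-G_i\big],\qquad G_i=\delta^\top\pi_i+(A\pi_i)^\top\nabla\psi(A\pi_i).\tag{11}$$

Each $g^{(i)}$ sums to zero, and $G_i\asymp f(h_i)-f(h^*)$. For every $\pi\in\mathcal X$,

$$\sum_a\pi_a\frac{g_a}{w_a}=-\Gamma,\qquad\Gamma=\sum_i\frac{\rho_iG_i}{Z_i}.\tag{12}$$

Since $\sum_a\nu_j(a)x_a(r+b_a-h_j)=0$, we also have

$$h_i-h_j=\frac W{Z_i}\sum_{a\in R}x_a\big(\nu_i(a)-\nu_j(a)\big)(r+b_a-h_j).\tag{13}$$

If $x$ converges to a point of $\mathcal X$, then $W/Z_i\to1$ and $h_j\to h^\infty$. It therefore suffices to find the asymptotics of $x$.

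### C.2 Estimates near the optimal set

**Lemma 2** (Low-loss estimates)**.** *There is $\varepsilon_0>0$ such that, uniformly on $\{\mathcal E<\varepsilon_0\}$, we have $\|g\|\ge c\mathcal E$ and*

$$\|x_U\|+\|x_D\|^2+\|A_Tx_T\|^2=O(\mathcal E),\tag{14}$$

$$\frac{g_a}{x_a}=\begin{cases}\delta_a\bar n_a+O(\sqrt{\mathcal E}),&a\in U,\\ \mathbf A_a^\top\mathbf A_{T_0}x_{T_0}+O(\mathcal E),&a\in T_0.\end{cases}\tag{15}$$

*Every trajectory of (6) that enters this region satisfies $\mathcal E_k=O(1/k)$ and $h_i^k-h_j^k=O(k^{-1/2})$.*

*Proof.* By compactness, small $\mathcal E$ places every $\pi_i$ near $\mathcal X$. Hence $W/Z_i=\pi_i(T)\ge1/2$, and $x$ is near $\mathcal X$. Equation (8) gives $\mathcal E\asymp\|x_U\|+\|\mathbf Ax\|^2$, so $\|\mathbf A_{T_0}x_{T_0}\|^2=O(\mathcal E)$. This squared norm is at least $x_D^\top Hx_D\ge c\|x_D\|^2$, and (14) follows.

We now have $W/Z_i=1+O(\sqrt{\mathcal E})$, $A\pi_i=O(\sqrt{\mathcal E})$, and $\nabla\psi(A\pi_i)=A\pi_i+O(\mathcal E)$. Substituting into (11) proves (15).

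Choose $\pi\in\mathcal X$ with $\pi\le Kx$. Equation (12) gives $c\mathcal E\le W\Gamma\le K\|g\|$. Descent then yields $\Delta\mathcal E\le-c\mathcal E^2$, so $\mathcal E_k=O(1/k)$. The last claim follows from (13) and (14). □

## D DIAGONAL PRECONDITIONING AND EXACT ASYMPTOTICS

### D.1 Assumptions and main theorem

Only the standing assumption and the step-size range in (6) are in force.

**Theorem 1** (Weights and differences without nondegeneracy)**.** *Let $P$ be diagonal, with $\omega_a=1/P_{aa}$, and let $s^0\in\mathbb R^m$ be arbitrary.*

*(a) All $\pi_i^k$ converge to one mixture $\pi^\infty\in\mathcal X$. If the linear program (5) has a unique solution, as it does for almost every $s^0$, then $\pi^\infty$ is that solution for all sufficiently small $\eta$.*

*(b) Let $S$ be the support of $\pi^\infty$. Take $\alpha,\gamma$ from (2) and $\epsilon_k,\chi$ from Table 1. There are constants $V_a>0$ such that*

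$$\begin{aligned}\tau\,\pi_i^k(a)&\longrightarrow\nu_i(a)V_a,\qquad V_a=\frac{\chi\,\omega_a}{\delta_a\bar n_a},&&a\in U,\\ \pi_i^k(a)/\epsilon_k&\longrightarrow\nu_i(a)V_a,&&a\in D.\end{aligned}$$

*If $\alpha\le1$, then $V_D$ is the unique positive solution of (4). For $a\in T\setminus S$,*

$$\pi_i^k(a)\sim V_a\times\begin{cases}\tau^{\chi-1},&\alpha\ne1,\\ \tau^{-1/2}(\log\tau)^{-\gamma/(2+2\gamma)},&\alpha=1.\end{cases}$$

*(c) With $h^\infty=r+B\pi^\infty$, every pair of contexts satisfies*

$$(h_i^k-h_j^k)/\epsilon_k\longrightarrow\mathcal D_{ij}(V_D).$$

*If $\nu_i=\nu_j$ on $D$, and in particular if $D=\emptyset$, then $\tau(h_i^k-h_j^k)\to\mathcal D_{ij}(V_U)$.*

The proof uses the reciprocal weights $u_a=\omega_a/w_a$. Their update is $u_a^{k+1}=u_a\exp(\eta g_a/\omega_a)$, so

$$\Delta u_a=\eta g_a/w_a+e_a,\qquad0\le e_a\le K\eta^2u_ag_a^2,\tag{16}$$

with $K$ independent of $\eta$. Since $g$ sums to zero,

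$$\prod_aw_a^{\omega_a}\ \text{ is constant along the trajectory.}\tag{17}$$

### D.2 Convergence of the loss from every initialization

For $\pi\in\mathcal X$, equations (12) and (16) give

$$\pi^\top u^{k+1}=\pi^\top u^k-\eta\Gamma_k+\pi^\top e^k\le(1+K\eta^2\|g^k\|^2)\,\pi^\top u^k-\eta\Gamma_k.\tag{18}$$

Take $\pi$ with support $T$. By (7), $u_T$ is bounded, and both $\sum_ke_T^k$ and $\sum_k\Gamma_k$ converge.

Let $\Phi=\min_{\pi\in\mathcal X}\pi^\top u$, which is positive and bounded. Equation (12) gives $\Gamma\le K\Phi\|g\|$, and therefore

$$G_i\le K\|g\|\,Z_i\Phi.$$

Conversely, Lemma 1(b) applied to $\pi_i$ gives constants $\varepsilon,K_0>0$ such that $G_i\le\varepsilon$ implies $Z_i\Phi\le K_0$.

Since $g^k\to0$, the sequence $Z_i\Phi$ eventually avoids each fixed interval $(K_0,K_1]$. Its successive ratios tend to one, so it eventually stops crossing $(K_0,2K_0]$. Each context is therefore of one of two types:

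- *Good:* $Z_i\Phi$ is bounded and $G_i\to0$.
- *Bad:* $Z_i\Phi\to\infty$ and eventually $G_i>\varepsilon$.

For a bad context, $\sum_k1/Z_i<\infty$, because $\sum_k\Gamma_k<\infty$.

Let $\mathcal B$ be the set of components that occur only in bad contexts. For $a\in\mathcal B$, equation (11) shows that $|g_a|/w_a$ is summable. By (16) and (7), $u_a$ is bounded. Thus $w_a$ is bounded below on $\mathcal B$.

We claim that $\prod_{a\in\mathcal B}w_a^{\omega_a}$ is bounded above. If all contexts are bad, this is (17). Otherwise $T\cap\mathcal B=\emptyset$. The good contexts then give $A_Tx_T\to0$ and $x_a\to0$ for $a\in R\setminus\mathcal B$. For a bad context $i$ and large $k$, equation (11) yields

$$\sum_{a\in\mathcal B}g_a^{(i)}=-\sum_{a\notin\mathcal B}g_a^{(i)}=\frac W{Z_i}\big(G_i+o(1)\big)>0.$$

Good contexts contribute no gradient on $\mathcal B$. Hence $\sum_{a\in\mathcal B}\omega_as_a$ is eventually nonincreasing, which proves the claim.

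It follows that $w_{\mathcal B}$ is bounded. Every other component occurs in a good context, so $w_a\Phi$ is bounded for all $a$. Thus $Z_i\Phi$ is bounded for all $i$, and no context is bad.

We conclude that $\mathcal E_k\to0$, so Lemma 2 applies for large $k$. In particular $x_R\to0$. Since $x_T\le1$ and $R\ne\emptyset$, equation (17) forces $W_k\to\infty$.

### D.3 Selection of the optimal mixture

Let $\bar u=u_T^0+\sum_ke_T^k$. By (18), for $\pi\in\mathcal X$,

$$\lim_k\pi^\top u^k=\pi^\top\bar u-\eta\sum_k\Gamma_k\ge0.$$

Every limit point $\bar x$ of $x^k$ belongs to $\mathcal X$. Along the corresponding subsequence, $\bar x^\top u=W^{-1}\sum_a\omega_a\bar x_a/x_a\to0$. Consequently the face $\mathcal F=\arg\min_{\pi\in\mathcal X}\pi^\top\bar u$ is exactly the set where $\pi^\top u^k\to0$, and it contains all limit points. Let $S$ be the union of the supports of its members.

Put $\theta_k=\eta\sum_{l\ge k}\Gamma_l$. For $\pi\in\mathcal F$,

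$$\pi^\top u^k=\theta_k-\sum_{l\ge k}\pi^\top e^l\le\theta_k.$$

Since $\theta_k$ is nonincreasing, (16) bounds the last sum by $K\theta_k\sum_{l\ge k}\|g^l\|^2=o(\theta_k)$. Hence, uniformly over $\pi\in\mathcal F$,

$$\sum_{a\in S}\omega_a\pi_a/x_a^k=(1+o(1))\,W_k\theta_k.\tag{19}$$

Choosing $\pi\le Kx^k$ by Lemma 1(b) shows that $W_k\theta_k$ is bounded. Choosing $\pi$ with support $S$ then shows that $x_S^k$ is bounded below.

Every limit point $\bar x$ therefore has support $S$. By (19), $\sum_{a\in S}\omega_a\pi_a/\bar x_a$ is constant over $\pi\in\mathcal F$. This is the first-order condition for $\bar x$ to maximize the strictly concave function $\sum_{a\in S}\omega_a\log\pi_a$ on $\mathcal F$. The limit point is thus unique, and we call it $\pi^\infty$. We also obtain

$$\|u_S^k\|=O(1/W_k),\qquad\sum_{l\ge k}\mathcal E_l/W_l=O(\theta_k)=O(1/W_k).\tag{20}$$

Now fix $s^0$ and let $\eta\to0$. Descent gives $\eta^2\sum_k\|g^k\|^2=O(\eta)$. By (18), $u_T$ is bounded uniformly in $\eta$ and $k$, so $\bar u=u_T^0+O(\eta)$. The program (5) has cost vector $u_T^0$. A unique minimizer on a polytope is unchanged by a small change of cost. Ties between vertices occur only on finitely many hyperplanes of costs. This proves (a).

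### D.4 Zero-cost components

Define two cumulative times,

$$\lambda_k=\eta\sum_{l<k}\frac1{W_l},\qquad\sigma_k=\eta\sum_{l<k}\frac1{W_l^2}.$$

Their increments tend to zero.

**Lemma 3** (Unnormalized zero-cost weights)**.** *Each $w_a$ with $a\in T\setminus S$ has a positive finite limit. If $\sigma_k$ is bounded, the same holds on $D$. If $\sigma_k\to\infty$, then $\sqrt{\sigma_k}\,w_D^k$ converges to the positive solution of (4).*

*Proof.* We use an elementary drift principle twice. Suppose $F_k\ge0$, $\Delta F_k\to0$, $a_k\ge0$, and $\sum_ka_k=\infty$. Suppose that for each $\varepsilon>0$ there is $c>0$ such that $\Delta F_k\le-ca_k$ for all large $k$ with $F_k\ge\varepsilon$. Then $F_k\to0$. Indeed, $F_k$ falls below $\varepsilon$ at arbitrarily late times, and after a late enough such time it cannot exceed $2\varepsilon$.

*Step 1: eliminating components of $T$.* For $a\in T_0$, Lemma 2 gives $g_a=O(x_a\sqrt{\mathcal E})$, so $e_a=O(\mathcal E/W)$. Equations (15) and (16) become

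$$\Delta u_{T_0}=\Delta\sigma\,\mathbf A_{T_0}^\top\mathbf A_{T_0}w_{T_0}+O(\mathcal E/W).$$

Fix $X\subseteq T$ and $Y=T_0\setminus X$. By (10), the increment of $u_Y-E_X^\top u_X$ is $\Delta\sigma\,H_Xw_Y+O(\mathcal E/W)$. Add the tail sum of these errors, which (20) controls. This gives a sequence $\tilde u$ with

$$\Delta\tilde u=\Delta\sigma\,H_Xw_Y,\qquad\tilde u=u_Y+O(\|u_X\|+1/W).\tag{21}$$

We will use (21) only when $\tilde u_a/u_a\to1$ for all $a\in Y$. In that case put $v_a=\omega_a/\tilde u_a$, so that $v_a\sim w_a$. Since $\Delta\sigma\|v\|^2=O(\|x_Y\|^2)\to0$ when $X\supseteq S$,

$$\frac{\Delta v_a}{v_a}=-\Delta\sigma\Big[\frac{v_a(H_Xv)_a}{\omega_a}+o(\|v\|^2)\Big].\tag{22}$$

For $Q=\frac12v^\top H_Xv$, expansion and Cauchy–Schwarz give

$$\Delta Q=-\Delta\sigma\Big[\sum_a\frac{v_a^2(H_Xv)_a^2}{\omega_a}+o(\|v\|^4)\Big]\le-\Delta\sigma\big[cQ^2-o(\|v\|^4)\big].\tag{23}$$

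*Step 2: boundedness.* Take $X=S$. If $Y$ is empty, there is nothing to prove. The error in (21) is $O(1/W)$, while $Wu_a=\omega_a/x_a\to\infty$ on $Y$. Thus (22) and (23) apply.

For each nonzero $d\ge0$ in $\ker H_S$, the quantity $d^\top\tilde u^k$ is a positive constant. It follows that there are $c,K>0$ such that, for large $k$, we have $Q\ge c\|v\|^2$ whenever $\|v\|\ge K$. Otherwise a subsequence would have $\|v\|\to\infty$ and $v/\|v\|\to d\in\ker H_S$. Along it $d^\top\tilde u\to0$, a contradiction.

For large $k$, inequality (23) now shows that $Q$ decreases whenever $\|v\|\ge K$. When $\|v\|<K$, the next iterate has norm at most $2K$. Hence $Q$ is bounded, and so is $v$.

*Step 3: bounded $\sigma$.* By Step 2, the increments in (21) are summable. Thus $\tilde u$ converges. Its limit is positive because $v$ is bounded. This proves the lemma in this case.

*Step 4: unbounded $\sigma$, components in $T\setminus S$.* The drift principle and (23) give $Q\to0$. Since $2Q\ge v_D^\top Hv_D$, Lemma 1(a) gives $v_D\to0$. On $T\setminus S$, the vector $v$ is bounded below, because $u_T$ is bounded.

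Any two limit points $d,d'$ of $v$ therefore lie in $\ker H_S$ and have support $T\setminus S$. The quantity $(d-d')^\top\tilde u^k$ is constant. Evaluating it along the two subsequences gives

$$\sum_{a\in T\setminus S}\omega_a(d_a-d'_a)\Big(\frac1{d_a}-\frac1{d'_a}\Big)=0.$$

Every term is nonpositive, so $d=d'$.

*Step 5: unbounded $\sigma$, components in $D$.* Apply Step 1 again with $X=T$. The error in (21) is bounded and $u_a\to\infty$ on $D$, so (22) and (23) hold with the matrix $H$. Lemma 1(a) now gives $Q\asymp\|v\|^2$. Thus $\Delta Q\le-c\,\Delta\sigma\,Q^2$ for large $k$, and $Q=O(1/\sigma)$.

The vector $z=\sqrt\sigma\,v$ is therefore bounded. With $a_k=\Delta\sigma_k/\sigma_k$, equation (22) gives

$$\Delta\log z_a=a_k\Big[\frac12-\frac{z_a(Hz)_a}{\omega_a}+o(1)\Big].$$

Expanding $\Psi=\Psi_{\omega/2}$ in the variables $\log z$ yields

$$\Delta\Psi(z)=-a_k\Big[\sum_a\frac{\big(z_a(Hz)_a-\omega_a/2\big)^2}{\omega_a}+o(1)\Big].$$

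The sum is continuous on the closed orthant. By Lemma 1(c), it vanishes there only at the minimizer of $\Psi$. It is therefore bounded away from zero on bounded sets where $\Psi\ge\min\Psi+\varepsilon$. Since $\sum_ka_k=\infty$, the drift principle gives $\Psi(z^k)\to\min\Psi$. Hence $z^k$ converges to the solution of (4). □

### D.5 Growth of the normalizer

For $a\in U$, equation (15) gives $\Delta u_a\sim\delta_a\bar n_a\Delta\lambda$. Thus $\lambda w_a$ has a positive finite limit, whether or not $\lambda$ is bounded. By Lemma 3, $\sqrt\sigma\,w_a$ has a positive finite limit on $D$, and $w_a$ has one on $T\setminus S$. On $S$ we have $w_a\sim W\pi_a^\infty$. Substituting into (17) gives a constant $K_*>0$ with

$$W\sim K_*\lambda^\alpha\sigma^\gamma.\tag{24}$$

Since $W\to\infty$ and $\sigma=O(\lambda)$, this forces $\lambda\to\infty$. Therefore

$$x_a\sim\frac{\omega_a}{\delta_a\bar n_a\,W\lambda},\qquad a\in U.\tag{25}$$

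The definitions of the cumulative times and (24) give

$$\sigma^\gamma\Delta\sigma\sim K_*^{-1}\lambda^{-\alpha}\Delta\lambda,\qquad\tau=\sum_{l<k}W_l\,\Delta\lambda_l.\tag{26}$$

Because $\Delta\sigma$ and $\Delta\lambda$ tend to zero, these sums can be compared with the corresponding integrals. In particular, $\sigma\to\infty$ exactly when $\alpha\le1$.

*Case $\alpha<1$.* Summing the first relation in (26) gives $K_*\sigma^{1+\gamma}\sim\frac{1+\gamma}{1-\alpha}\lambda^{1-\alpha}$. Hence

$$\frac{W\sigma}\lambda\to\frac{1+\gamma}{1-\alpha},\qquad W\sim K\lambda^{(\alpha+\gamma)/(1+\gamma)}.$$

The second relation gives $\tau\sim\chi W\lambda$. Thus $W\sim K\tau^{1-\chi}$ and $W^2\sigma\sim\frac{1+\alpha+2\gamma}{1-\alpha}\tau=\epsilon_k^{-2}$.

*Case $\alpha=1$.* Now $K_*\sigma^{1+\gamma}\sim(1+\gamma)\log\lambda$. Hence

$$\frac{W\sigma}\lambda\sim(1+\gamma)\log\lambda,\qquad W\sim K\lambda(\log\lambda)^{\gamma/(1+\gamma)}.$$

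It follows that $\tau\sim W\lambda/2$ and $\log\lambda\sim\frac12\log\tau$. Thus $W\sim K\tau^{1/2}(\log\tau)^{\gamma/(2+2\gamma)}$ and $W^2\sigma\sim(1+\gamma)\tau\log\tau=\epsilon_k^{-2}$.

*Case $\alpha>1$.* Here $\sigma$ converges, so $W\sim K\lambda^\alpha$ and $\tau\sim W\lambda/(1+\alpha)$. Thus $W\sim K\tau^{1-\chi}=K/\epsilon_k$.

In every case $W\lambda\sim\tau/\chi$, so (25) gives the weights on $U$. Lemma 3 and $x=w/W$ give the weights on $D$ and $T\setminus S$. This proves (b). Part (c) follows from (13), because $1/\tau=o(\epsilon_k)$. □

## E GENERAL PRECONDITIONING

### E.1 Assumptions and theorem

For $v\in\mathbb R^R$, let $\Lambda v$ minimize $\xi^\top P\xi$ subject to $\mathbf 1^\top\xi=0$ and $\xi_R=v$. The map $\Lambda$ is linear, and $M=\Lambda^\top P\Lambda$ is positive definite. Put $\kappa_a=1$ on $U$ and $\kappa_a=1/2$ on $D$. Define

$$\phi(V)=\sum_{a\in U}\delta_a\bar n_aV_a+\tfrac12V_D^\top HV_D,\qquad N(V)=V\circ\nabla\phi(V),$$

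$$\mu^\circ=\arg\min_{\mu\ge0}\big\{\tfrac12\mu^\top M\mu-\kappa^\top\mu\big\}.$$

**Theorem 2** (Zero costs under general preconditioning)**.** *Suppose $\mathcal X=\{\pi^*\}$ and $\mathcal E(s^0)<\varepsilon_0$. Let $P\succ0$ be arbitrary, and put $V_a^k=\tau^{\kappa_a}x_a^k$ for $a\in R$.*

*(a) The sequence $V^k$ is bounded, and $N(V^k)$ converges to a vector $\mu$ with*

$$M\mu\ge\kappa,\qquad\mu\circ(M\mu-\kappa)=0,\qquad x_a^k=k^{-(M\mu)_a+o(1)}.$$

*(b) If $|D|\le1$ or $\mu_D^\circ>0$, then $\mu=\mu^\circ$, and $V^k$ converges to the only nonnegative solution of $N(V)=\mu^\circ$.*

*(c) If $H\succ0$, then $V^k$ converges for every $P$. For arbitrary $H$, it converges for Lebesgue-almost every $P$.*

*Whenever $V^k\to V$, we have, with $h^\infty=h^*$,*

$$\tau^{\kappa_a}\pi_i^k(a)\to\nu_i(a)V_a,\qquad\sqrt\tau\,(h_i^k-h_j^k)\to\mathcal D_{ij}(V_D).$$

*If $\nu_i=\nu_j$ on $D$, then also $\tau(h_i^k-h_j^k)\to\mathcal D_{ij}(V_U)$.*

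The hypotheses of Anonymous (2027, Theorem 1) imply that the optimal mixture is unique and that $D=\emptyset$. In that case $\mu^\circ$ is the coefficient vector of that paper, and part (b) gives both of its limits.

When $H$ has negative entries, $N(V)$ can have negative coordinates. The Lyapunov argument of the earlier proof then loses its sign. The next lemma replaces it.

### E.2 A convergence lemma without a sign condition

**Lemma 4** (Convergence of the rescaled gradient)**.** *Let $\phi$ be any polynomial on $\mathbb R^n$, let $N(V)=V\circ\nabla\phi(V)$, and let $M\succ0$ and $\kappa\in\mathbb R^n$. Suppose $y(\ell)$ is locally Lipschitz, its coordinates are bounded above, and for some $\varepsilon>0$,*

$$y'=\kappa-MN(e^y)+O(e^{-\varepsilon\ell})\quad\text{almost everywhere.}\tag{27}$$

*Then $N(e^{y(\ell)})$ converges as $\ell\to\infty$.*

*Proof.* We use induction on $n$, the case $n=0$ being trivial. Write $\langle a,b\rangle=a^\top M^{-1}b$, with norm $|\cdot|$. The derivative $y'$ is bounded. Let $J(\ell)=\int_{\ell_0}^\ell|y'|^2$.

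The derivative of $\langle\kappa,y\rangle-\phi(e^y)$ is $|y'|^2+O(e^{-\varepsilon\ell})$, so $J=\langle\kappa,y\rangle+O(1)$. Each $|y_a|e^{y_a}$ is bounded, so $y^\top N(e^y)=O(1)$. Also $y=O(\ell)$. With $\varrho=|y|$, equation (27) therefore gives a fixed constant $K_0$ with

$$\big|(\varrho^2/2)'-J\big|\le K_0.\tag{28}$$

If $J$ is bounded, then $\kappa-MN(e^y)$ is square integrable and Lipschitz in $\ell$. It tends to zero, which proves the claim.

Suppose $J\to\infty$. Then $\varrho\to\infty$ by (28). For large $\ell$, the quotient $q=(J-K_0)/\varrho$ satisfies

$$0<q\le\varrho'\le q+2K_0/\varrho.$$

Write $\vartheta=y/\varrho$. Since $|y'|^2=\varrho'^2+\varrho^2|\vartheta'|^2$,

$$q'=\frac{|y'|^2-q\varrho'}\varrho\ge\varrho\,|\vartheta'|^2.$$

The quotient is bounded, because $q\le|y'|$. Hence it increases to some $q_\infty>0$. It follows that $\varrho\sim q_\infty\ell$ and $\int^\infty\varrho|\vartheta'|^2<\infty$. Cauchy–Schwarz gives $\int_\ell^{2\ell}|\vartheta'|\to0$. Consequently $y(2\ell)/(2\ell)-y(\ell)/\ell\to0$.

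Let $d$ be a limit point of $y(\ell)/\ell$, along a sequence $\ell_j$. Then $d\le0$ and $|d|=q_\infty$. Moreover, $y(\ell)/\ell\to d$ uniformly on $[\ell_j,2\ell_j]$. Average (27) over these intervals and pass to a subsequence. This gives $d=\kappa-M\bar\mu$, where $\bar\mu_a=0$ whenever $d_a<0$.

On $F=\{a:d_a=0\}$ we then have $M_{FF}\bar\mu_F=\kappa_F$. Thus $F$ determines $d$, and there are finitely many limit points. The limit set of a bounded continuous curve is connected, so $y(\ell)/\ell\to d\ne0$.

Choose $a$ with $d_a<0$. Then $e^{y_a}$ decays exponentially. The other coordinates satisfy (27) with a principal submatrix of $M$, the polynomial $\phi|_{V_a=0}$, and a possibly smaller $\varepsilon$. The induction hypothesis applies to them, and $N_a(e^y)\to0$. □

### E.3 Reduction of gradient descent

Uniqueness implies that $A_T$ is injective on zero-sum vectors, since otherwise $\pi^*$ could be perturbed within $\mathcal X$. Lemma 2 therefore gives $x_T^k-\pi_T^*=O(k^{-1/2})$ and shows that $V^k$ is bounded.

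Since $x_T$ is bounded below, (15) gives $\mathbf A_T^\top\mathbf A_{T_0}x_{T_0}=O(\|g\|+1/k)$. Combining this with (15) on $R$, and with (10) for $X=T$, yields

$$g_R=N(x_R)+O\big(k^{-1/2}\|g\|+k^{-3/2}\big).\tag{29}$$

By (7), $\sum_{l\ge k}\|g^l\|^2=O(1/k)$. Cauchy–Schwarz on the blocks $[2^jk,2^{j+1}k)$ shows that the errors in (29) have tail sums $O(k^{-1/2})$.

The range of $\Lambda$ is $P$-orthogonal to the zero-sum vectors supported on $T$. The vector $g-\Lambda g_R$ is one of these, so $\Lambda^\top Pg=Mg_R$. The columns of $\Lambda$ sum to zero. Hence

$$\Delta(\Lambda^\top\log x)=-\eta Mg_R,\qquad\Lambda^\top\log x=\log x_R+\text{constant}+O(k^{-1/2}).$$

Absorbing the constant and the tail sums produces a sequence $\hat y^k=\log x_R^k+O(k^{-1/2})$ with

$$\Delta\hat y^k=-\eta MN(x_R^k)=-MN(V^k)/k.$$

Set $y(\log k)=\hat y^k+\kappa\log(\eta k)$ and interpolate linearly. On $[\log k,\log(k+1)]$ we have $y=\log V^k+O(k^{-1/2})$. Thus (27) holds with $\varepsilon=1/2$.

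Lemma 4 gives $N(V^k)\to\mu$. Integrating (27) gives $y(\ell)/\ell\to\kappa-M\mu$, which yields the stated exponents. This limit is nonpositive because $y$ is bounded above. If its coordinate $a$ is negative, then $V_a^k\to0$, so $\mu_a=0$. This proves (a).

### E.4 Convergence of the coefficients

On $U$, part (a) already gives $V_a^k\to\mu_a/(\delta_a\bar n_a)$. The sequence $V_D^k$ is bounded and its increments tend to zero. Its limit set is therefore a connected subset of $\{z\ge0:z\circ Hz=\mu_D\}$.

*Proof of (b).* The vector $\mu^\circ$ satisfies $M\mu^\circ\ge\kappa$ and $\mu^\circ\circ(M\mu^\circ-\kappa)=0$. Hence

$$(\mu-\mu^\circ)^\top M(\mu-\mu^\circ)=-\mu^\top(M\mu^\circ-\kappa)-\mu^{\circ\top}(M\mu-\kappa).$$

We always have $\mu_U\ge0$. If $|D|\le1$, then also $\mu_D\ge0$. If $\mu_D^\circ>0$, then $M\mu^\circ-\kappa$ vanishes on $D$. In both cases the right side is nonpositive, so $\mu=\mu^\circ$. The nonnegative solution of $z\circ Hz=\mu^\circ_D$ is unique, by Lemma 1(a) in the first case and Lemma 1(c) in the second.

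*Proof of (c).* Suppose $H\succ0$. The complex solutions of $z\circ Hz=\mu_D$ form a bounded set. Otherwise, normalizing a divergent sequence would give $z\ne0$ with $z\circ Hz=0$. The principal submatrix of $H$ on the support of $z$ would then be singular. A compact complex affine algebraic set is finite, so the connected limit set is a single point.

For arbitrary $H$, let $F=\{a:(M\mu)_a=\kappa_a\}$ and $I=F\cap D$. By (a), $F$ is nonempty, $V^k\to0$ off $F$, and $\mu_F=M_{FF}^{-1}\kappa_F$. If $I$ is empty, we are done. Otherwise the limit points of $V_I^k$ lie in the fiber over $\mu_I$ of the map $z\mapsto z\circ H_{II}z$. This fiber is discrete when $\mu_I$ is a regular value, and the critical values form a null set by Sard's theorem.

Adding a symmetric matrix to the $R\times R$ block of $P$ adds the same matrix to $M$. Since $\kappa_F\ne0$, the map $P\mapsto(M_{FF}^{-1}\kappa_F)_I$ is a submersion. It therefore pulls null sets back to null sets. Taking the union over the finitely many sets $F$ proves (c).

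The limits for the attention weights and representation differences now follow from $\pi_i=(W/Z_i)\,\nu_i\circ x$ and (13). □
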